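# Outrunning an Improving Supervisor: Minimax Regret and the Value of Asking Again

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-policy imitation from an improving supervisor, labels come from the supervisor's current policy, while regret is measured against its final one. Existing bounds charge the learner for the whole gap between the two. We ask whether the learner can instead reach the final policy before the supervisor does. We answer this for supervisors trained by least squares, or by the mean flow of linear temporal-difference learning with discount $\gamma$, whose features, data and learning rate are hidden. Put $\kappa=\frac2\pi\arccos\gamma$. With one exact label in each of $N$ rounds, the minimax regret is $\Theta(N/(\log N)^\kappa)$ if every labeled state is fresh. It is $\Theta(N^{1/(1+\kappa)})$ if the learner may ask about old states again. Online gradient descent and DAgger have linear regret on the same class. Both rates are cases of one formula, which is tight up to constants for every batch size, repetition budget, noise level and discount.

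## 1. Introduction

An on-policy imitation learner executes its own policy and has a supervisor label the states it reaches (Ross et al., 2011). Balakrishna et al. (2019a) observed that the supervisor is often still learning. In their model, round $i$ is labeled by a policy $\psi_i$, but the learner is scored against the final policy $\psi_N$. They bound the regret of online gradient descent (OGD) by

$$O\Big(\log N+\sum_{i=1}^N\mathbb E\|\psi_i(s)-\psi_N(s)\|\Big).\tag{1}$$

The sum is the cost of waiting for the supervisor. It is linear in $N$ when the supervisor's progress is spread over the whole run.

An algorithmic supervisor, however, changes according to a training rule. Its early labels may therefore reveal where it is heading, even if they are all far from its final answers. We ask how much of the waiting can be avoided by a learner that sees only labels on its own states.

The answer depends on a resource that is useless against a fixed deterministic supervisor: asking about the same state again. With exact labels, labeling each state $r$ times is worth as much as labeling $e^{\Theta(r)}$ times as many fresh states.

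This paper contributes:

1. An algorithm, Follow the Extrapolated Teacher (FET), whose regret is sublinear uniformly over the supervisor's dimension, conditioning and learning rate.
2. A matching lower bound for all learners, including those that choose adaptively which states to resubmit.
3. The exact cost, up to constants, of a supervisor that follows its training rule only approximately.

## 2. Related Work

### 2.1. On-Policy Imitation Learning

The setting and regret are due to Balakrishna et al. (2019a). Their conference paper (2019b) extends (1) to other no-regret algorithms and to dynamic regret, retaining the sum. These results allow arbitrary convergent supervisors. We treat a narrower class, on which the sum can be avoided. Cheng et al. (2019) accelerate imitation of a fixed expert by predicting future gradients, and Sriraman et al. (2026) study a fixed noisy expert.

### 2.2. Learning from a Learner

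Jacq et al. (2019) and Ramponi et al. (2020) infer rewards by watching an agent improve, and the idea of exploiting a demonstrator's progress appears there. Ramponi et al. use a known policy parameterization and known reward features, and bound the error in the reward weights. Our learner does not know the supervisor's parameterization and never identifies its objective.

### 2.3. Extrapolation

Combining iterates to anticipate a linear iteration is classical (Golub & Varga, 1961; Scieur et al., 2016). So is approximating $x^N$ with degree about $\sqrt N$ (Newman & Rivlin, 1976). The exponent $1+\kappa$ is the one in Szegő's (1925) polynomial inequality at a corner.

Brown & Grabovsky (2024) find the sharp stability exponent for extrapolating mixtures of decaying exponentials. Orlitsky et al. (2016) prove a logarithmic extrapolation range for unseen species. These are the closest precedents for our logarithmic gain at $\gamma=0$.

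Those works extrapolate one fixed curve. Here every state has its own curve, and every policy update changes which curves are sampled. We use Osipenko's (1976) recovery formula, the OGD analysis of Hazan et al. (2007), and the auxiliary-sequence argument of Nemirovski et al. (2009). Our additions are a schedule that combines them without logarithmic loss, and lower bounds that are sharp in both the repetition budget and the discount.

## 3. Framework and Analysis

### 3.1. Definitions

1. **Supervisor:** Let $x,x'$ be consecutive states of a stationary Markov chain, with bounded reward $R$ and bounded features $\phi$ of any finite dimension. For $\gamma\in[0,1)$, the mean flow of temporal-difference (TD) learning (Tsitsiklis & Van Roy, 1997) is
$$\dot w=\mathbb E\big[\phi(x)\big(R+\gamma\phi(x')^\top w-\phi(x)^\top w\big)\big].$$
The learning rate is absorbed into the scales of $\phi$ and $R$. Let $w^*$ be a rest point. A *$\gamma$-TD supervisor* has actions that are affine in $w$:
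$$\psi_i(s)=\psi^*(s)+\Phi(s)\,(w(i)-w^*).$$

2. **Learner:** The learner has differentiable policies $\pi_\theta$, with $\theta$ in a compact convex set $\mathcal K$. Executing $\pi_\theta$ gives a state distribution $d_\theta$. The map $\theta\mapsto d_\theta$ is arbitrary and unknown.

3. **Feedback:** In round $i$ the learner chooses $\theta_i$ and draws $m$ independent states from $d_{\theta_i}$. It then submits $m$ distinct draws from those collected so far. Each draw may be submitted in at most $r$ rounds. A submitted state $s$ receives the label $\psi_i(s)+\sigma Z$, where $\sigma\in[0,1]$ and $Z$ is a fresh centered isotropic Gaussian with $\mathbb E\|Z\|^2=1$. The usual protocol has $r=1$ and $\sigma=0$.

4. **Regret:** As in Balakrishna et al. (2019b), we use the population loss $l_i(\theta)=\mathbb E_{s\sim d_{\theta_i}}\|\pi_\theta(s)-\psi_N(s)\|^2$ and put
$$\mathrm{Regret}_N=\sum_{i=1}^N l_i(\theta_i)-\min_{\theta\in\mathcal K}\sum_{i=1}^N l_i(\theta).$$

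Affine actions include the logits of a Boltzmann policy, and value-gradient controls for control-affine systems with quadratic action cost.

At $\gamma=0$ the flow is gradient flow for least squares. This case also contains discrete gradient descent on any convex quadratic with Hessian $A$ and step $\eta<1/\|A\|$, because $(I-\eta A)^i=e^{-iM}$ for a positive semidefinite $M$.

### 3.2. Assumptions

1. **Strong convexity:** Every loss $l_i$ is $\alpha$-strongly convex on $\mathcal K$.
2. **Bounded learner:** $\mathcal K$ has diameter at most $D$, $\|\pi_\theta(s)\|\le B$, and $\|\nabla_\theta\pi_\theta(s)\|\le G$.
3. **Bounded supervisor:** $\|\psi^*(s)\|\le B$, $\|\Phi(s)\|\le1$, and $\|w(0)-w^*\|\le B$.

Matrix norms are operator norms. The learner knows $N\ge3$, $m$, $r$, $\sigma$, $\alpha$ and $\gamma$. It knows nothing else about the supervisor, and no convergence rate is assumed.

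### 3.3. Regret Analysis

With $\log(1/0)=\infty$, define

$$\kappa=\frac2\pi\arccos\gamma,\qquad \Lambda=\min\Big\{N^{1/(1+\kappa)},\ \log(mN)+\min\{r,\log(1/\sigma)\}\Big\}.$$

**Theorem 1.** *Under these assumptions, FET satisfies*
$$\mathbb E\,\mathrm{Regret}_N\le C\,N\Lambda^{-\kappa}$$
*for every $\gamma$-TD supervisor, where $C$ depends only on $B,G,D,\alpha$.*

**Theorem 2.** *There is a universal $c>0$ such that, for all $N,m,r,\sigma,\gamma$ and every randomized learner, some instance with $B=G=1$ and $D=\alpha=2$ has*
$$\mathbb E\,\mathrm{Regret}_N\ge c\,N\Lambda^{-\kappa}.$$

The minimax regret is therefore of order

$$N^{1/(1+\kappa)}+\frac{N}{\big(\log(mN)+\min\{r,\log(1/\sigma)\}\big)^{\kappa}}.$$

Repetitions enter $\Lambda$ linearly, up to the number of accurate digits in a label. Fresh samples enter only logarithmically.

The last result allows departures from the mean flow, such as stochastic updates, mild nonlinearity, or some dependence on the learner's data.

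**Theorem 3.** *Let $0<\varepsilon\le1/e$. Suppose the labels and losses use policies $\tilde\psi_i$ that may depend on the history and satisfy $\sup_{i,s}\|\tilde\psi_i(s)-\psi_i(s)\|\le\varepsilon$ for a fixed $\gamma$-TD supervisor. If $\varepsilon$ is known, Theorems 1 and 2 hold with $\Lambda$ replaced by $\min\{\Lambda,\log(1/\varepsilon)\}$.*

All three proofs are in the appendix.

## 4. Follow the Extrapolated Teacher (FET)

FET holds its policy fixed for an epoch, so that the state distribution stays constant while the supervisor moves. It extrapolates the observed gradients to time $N$ and takes one step. Epochs get shorter over time, because later observations need less extrapolation. This removes the logarithm that equal-length epochs would add to the OGD bound.

For distinct times $t_1,\dots,t_n\in(0,N)$, the extrapolation weights are defined by

$$y_j=(t_j/N)^{1/\kappa},\qquad a_j=\frac{1-y_j}{1+y_j},\qquad c_j=(1-a_j^2)\prod_{l\ne j}\frac{a_l(1-a_la_j)}{a_l-a_j}.\tag{2}$$

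**Algorithm 1: FET**

Set $L=\max\{1,\lfloor\Lambda/20\rfloor\}$, $h=\lceil N/L^{1+\kappa}\rceil$ and $T_1=\tau=Lh$. Play any $\theta^{(1)}\in\mathcal K$ for the first $\tau$ rounds. For $k=1,2,\dots$, stopping at round $N$:

1. Put $u_k=T_k/\tau$, $n_k=\lceil L/\sqrt{u_k}\rceil$, $W_k=n_kh$ and $T_{k+1}=T_k+W_k$.
2. In each round $T_k<i\le T_{k+1}$, play $\theta^{(k)}$. If $L\le r$ and $i>T_k+h$, resubmit the batch of round $i-h$. Otherwise submit the new draws. Let $g_i$ be the gradient at $\theta^{(k)}$ of the mean squared error on the labeled batch.
3. For each offset $o=1,\dots,h$, form $\sum_jc_jg_{t_j}$, using (2) at the times $t_j=T_k+o+(j-1)h$, $1\le j\le n_k$. Let $\hat g_k$ be the average of these $h$ vectors.
4. Set $\theta^{(k+1)}=\Pi_{\mathcal K}\big(\theta^{(k)}-\frac{3W_k}{\alpha T_{k+1}}\hat g_k\big)$, where $\Pi_{\mathcal K}$ is Euclidean projection.

Since $n_k\le L$, the repetition budget is respected.

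## 5. Examples

**Following the supervisor.** Take constant scalar policies $\pi_\theta\equiv\theta$ and $\psi_i\equiv e^{-i/N}$. This is a $\gamma$-TD supervisor for every $\gamma$, by Lemma 4 below. DAgger and OGD with step $1/(\alpha i)$ both play the mean of the past labels. For $2\le i\le N/2$ that mean is at least $e^{-1/2}$, whereas $\psi_N=e^{-1}$. Their regret is therefore $\Omega(N)$, as is that of an oracle playing $\psi_i$ itself.

**Outrunning it.** With one exact label per round, the minimax rates are:

| Supervisor | Fresh states ($r=1$) | Unlimited repetition |
|---|---|---|
| Least squares | $N/\log N$ | $N^{1/2}$ |
| TD, $\gamma=1/2$ | $N/(\log N)^{2/3}$ | $N^{3/5}$ |
| TD, $\gamma=0.9$ | $N/(\log N)^{0.287\ldots}$ | $N^{0.776\ldots}$ |

Our constants do not depend on $\gamma$, and $\kappa\asymp\sqrt{1-\gamma}$, so the discount may also vary with $N$. With unlimited repetition, vanishing average regret is possible exactly when the effective horizon $1/(1-\gamma)$ is $o(\log^2N)$. With fresh states the condition is $o((\log\log N)^2)$.

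**Smooth convex training is not enough.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/4,\infty)$. For $a\in\{0,1/2\}$, consider the convex gradient flow $\dot w=-\chi(w-a)/N$ with $w(0)=1$, and put $\psi_i\equiv w(i)$. The two supervisors agree until time $N/4$. One ends at or below $1/4$, and the other at or above $1/2$. Every learner has linear regret on one of them.

## 6. Conclusion

Against least-squares and TD supervisors, a learner can reduce the cost of waiting by the factor $\Lambda^\kappa$, and in the worst case by no more. The discount sets the exponent, and the feedback protocol sets the base. The results concern supervisors trained on their own stationary data, with affine actions. A supervisor such as PETS trained on the learner's rollouts is covered only to the extent that Theorem 3 applies.

## 7. Appendix

Write $\rho=1/\kappa\ge1$, $\beta=\arccos\gamma$ and $\Sigma=\{z\ne0:|\arg z|<\beta\}$. The principal power $z^\rho$ maps $\Sigma$ conformally onto the right half-plane. The imaginary unit is $\mathrm i$, while $i$ denotes a round.

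### 7.1. Proof of Theorem 1

The first lemma is the standard semigroup estimate for a sectorial matrix, applied to TD.

**Lemma 1.** *For each $s$, the sequence $\psi_i(s)$ extends to a holomorphic function $\psi_z(s)$ on $\Sigma$ of norm at most $2B$.*

*Proof.* We have $w(t)-w^*=e^{-tM}(w(0)-w^*)$, where $M=\mathbb E[\phi(x)(\phi(x)-\gamma\phi(x'))^\top]$. For a complex vector $v$, put $V=\phi^\top v$. Then
$$v^*Mv=\mathbb E|V(x)|^2-\gamma\,\mathbb E\big[\overline{V(x)}V(x')\big].$$
By stationarity and Cauchy–Schwarz, this equals $a(1-\gamma\zeta)$ with $a\ge0$ and $|\zeta|\le1$. It is therefore zero or has argument at most $\arcsin\gamma=\pi/2-\beta$ in absolute value.

Thus $\mathrm{Re}(z\,v^*Mv)\ge0$ for $z\in\Sigma$. It follows that $\|e^{-tzM}v\|$ is nonincreasing in $t$, so $\|e^{-zM}\|\le1$. Take $\psi_z=\psi^*+\Phi e^{-zM}(w(0)-w^*)$. ∎

**Lemma 2** (Osipenko's formula). *If $f$ is a vector-valued holomorphic function on $\Sigma$ with $\|f\|\le1$, the weights (2) satisfy*
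$$\Big\|f(N)-\sum_jc_jf(t_j)\Big\|\le e^{-2\sum_jy_j},\qquad |c_j|\le\prod_{l\ne j}\frac{t_j+t_l}{|t_j-t_l|}.$$

*Proof.* The map $\zeta=(1-(z/N)^\rho)/(1+(z/N)^\rho)$ takes $\Sigma$ onto the unit disc, $N$ to $0$, and $t_j$ to $a_j\in(0,1)$. Write $F(\zeta)=f(z)$ and $Q(\zeta)=\prod_l(a_l-\zeta)/(1-a_l\zeta)$. On a circle enclosing all the $a_j$, the residue theorem gives
$$\frac1{2\pi\mathrm i}\oint\frac{Q(0)F(\zeta)}{\zeta Q(\zeta)}\,d\zeta=f(N)-\sum_jc_jf(t_j).$$
As the radius tends to one, $|Q|\to1$ uniformly. The norm is therefore at most $Q(0)=\prod_ja_j\le e^{-2\sum_j y_j}$.

For the bound on the weights, use $0<a_l<1$ and
$$\frac{1-a_la_j}{|a_l-a_j|}=\frac{y_l+y_j}{|y_l-y_j|}=\coth\Big(\frac\rho2\Big|\log\frac{t_j}{t_l}\Big|\Big)\le\frac{t_j+t_l}{|t_j-t_l|}.\qquad∎$$

**Lemma 3** (weighted OGD). *Let $q_k$ be $\mu$-strongly convex on $\mathcal K$. Let $v_1\in\mathcal K$ and $v_{k+1}=\Pi_{\mathcal K}\big(v_k-\frac{W_k}{\mu T_{k+1}}\nabla q_k(v_k)\big)$. For every $v\in\mathcal K$,*
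$$\sum_kW_k\big(q_k(v_k)-q_k(v)\big)\le\frac{\mu\tau D^2}2+\sum_k\frac{W_k^2\|\nabla q_k(v_k)\|^2}{2\mu T_{k+1}}.$$

*Proof.* Expand $\|v_{k+1}-v\|^2$ using nonexpansiveness of the projection, and apply strong convexity. Since $T_{k+1}-W_k=T_k$, the $k$th term on the left is at most
$$\frac\mu2\big(T_k\|v_k-v\|^2-T_{k+1}\|v_{k+1}-v\|^2\big)+\frac{W_k^2\|\nabla q_k(v_k)\|^2}{2\mu T_{k+1}}.$$
Sum over $k$. ∎

We now prove the theorem. Below, $C$ depends only on $B,G,D,\alpha$.

**The schedule.** Since $\Lambda/40\le L\le N^{1/(1+\kappa)}$, we have $NL^{-\kappa}\le\tau\le2NL^{-\kappa}$. It suffices to bound the expected regret by $C\tau$. Each loss lies in $[0,9B^2]$, so we may assume $\tau<N$. Then $L\ge2$ and $20L\le\Lambda$.

The first $\tau$ rounds and the epoch containing round $N$ cost at most $18B^2\tau$. All sums below run over the other epochs, for which $T_{k+1}<N$.

For these epochs $1\le u_k\le L$. Hence $W_k\le\min\{\tau,2\tau/\sqrt{u_k}\}$ and $u_{k+1}\le2u_k$. For every nonincreasing $p\ge0$,
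$$\sum_kW_k\,p(u_k)=\tau\sum_k(u_{k+1}-u_k)\,p(u_k)\le\tau\int_1^\infty p(u/2)\,du.$$
Since $W_k/T_{k+1}\le2u_k^{-3/2}$, this gives
$$\sum_k\frac{W_k^2}{T_{k+1}}\le C\tau,\qquad \sum_kW_ke^{-4\sqrt{u_k}}\le C\tau.\tag{3}$$

**Bias and amplification.** Fix an epoch and an offset, and drop the index $k$. The times $t_j$ lie in $(T,2T]$ with spacing $h$. We have $y_j\ge(uL^{-\kappa})^\rho\ge u/L$, so
$$\sum_jy_j\ge\sqrt u.\tag{4}$$
Put $x=L/\sqrt u\ge n-1$. Lemma 2 and $T/h=uL$ give
$$\sum_j|c_j|\le\sum_j\frac{(4uL)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(8uL)^{n-1}}{(n-1)!}\le(8u^{3/2})^xe^x\le e^{4L}.\tag{5}$$
The last step uses $1+\log8+3\log\sqrt u\le4\sqrt u$.

**The gradient estimate.** Condition on the history before the epoch, and write $\theta=\theta^{(k)}$. Define
$$f_s(z)=2\nabla_\theta\pi_\theta(s)^\top\big(\pi_\theta(s)-\psi_z(s)\big),\qquad f=\mathbb E_{s\sim d_\theta}f_s.$$
These functions are holomorphic on $\Sigma$ with norm at most $6GB$. All rounds of the epoch have the same loss $l^{(k)}$, and $f(N)=\nabla l^{(k)}(\theta)$.

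There are two cases.

- If $L>r$, put $f^o=f$ for every offset $o$, and $\varsigma=1$.
- If $L\le r$, let $f^o$ be the average of $f_s$ over the batch used at offset $o$, and put $\varsigma=\sigma$.

In both cases $g_i=f^o(i)+\nu_i$ in the rounds of offset $o$. Given the functions $f^o$, the errors $\nu_i$ are independent and centered, with $\mathbb E\|\nu_i\|^2\le C\varsigma^2/m$.

In both cases also $e^{10L}\varsigma^2\le mN$. In the first case this follows from $20L\le\log(mN)+r<\log(mN)+L$. In the second it is trivial for $\sigma=0$, and otherwise follows from $20L\le\log(mN/\sigma)$.

Decompose
$$\hat g_k=f(N)+\zeta_k+e_k,\qquad\text{where}\quad \zeta_k=\frac1h\sum_of^o(N)-f(N).$$
Then $\zeta_k$ has conditional mean zero and norm at most $12GB$. Lemma 2, (4), (5) and $h\ge N/L^2$ give
$$\mathbb E\|e_k\|^2\le C\Big(e^{-4\sqrt{u_k}}+\frac{e^{8L}\varsigma^2}{hm}\Big)\le C\big(e^{-4\sqrt{u_k}}+L^2e^{-2L}\big)\le C\big(e^{-4\sqrt{u_k}}+1/L\big).$$
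Using (3) and $N/L\le\tau$, we obtain
$$\mathbb E\|\hat g_k\|^2\le C,\qquad\sum_kW_k\,\mathbb E\|e_k\|^2\le C\tau.\tag{6}$$

**The regret.** Put $\mu=\alpha/3$ and
$$q_k(v)=\langle\hat g_k,v-\theta^{(k)}\rangle+\tfrac\mu2\|v-\theta^{(k)}\|^2,\qquad \tilde q_k(v)=-\langle\zeta_k,v-\theta^{(k)}\rangle+\tfrac\mu2\|v-\theta^{(k)}\|^2.$$
Strong convexity and Young's inequality give, for all $v\in\mathcal K$,
$$l^{(k)}(\theta^{(k)})-l^{(k)}(v)\le-q_k(v)-\tilde q_k(v)+\frac{\|e_k\|^2}{2\mu}.\tag{7}$$

The iterates of Lemma 3 for $q_k$, started at $\theta^{(1)}$, are exactly the $\theta^{(k)}$, and $q_k(\theta^{(k)})=0$. By (3) and (6), $\mathbb E\sup_v\sum_k-W_kq_k(v)\le C\tau$.

For $\tilde q_k$, let $v_k$ be the iterates of Lemma 3, used only in the analysis. Each $v_k$ is determined before epoch $k$, so $\mathbb E\,\tilde q_k(v_k)\ge0$. Also $\|\nabla\tilde q_k\|\le12GB+\mu D$. Hence $\mathbb E\sup_v\sum_k-W_k\tilde q_k(v)\le C\tau$.

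Multiply (7) by $W_k$, sum, and take the supremum over $v$ and then expectations. The last term contributes at most $C\tau$ by (6). ∎

### 7.2. Proof of Theorem 2

We first show which label sequences TD supervisors can produce.

**Lemma 4.** *Let $\lambda_1,\dots,\lambda_J$ each be zero or satisfy $|\arg\lambda_l|\le\arcsin\gamma$. Let $p_l\ge0$ with $\sum_lp_l\le1$, and let $\chi_l(s)$ be complex numbers of modulus at most one. Then*
$$\psi_i(s)=\sum_lp_l\,\mathrm{Re}\big(\chi_l(s)e^{-\lambda_li}\big)\tag{8}$$
*is a $\gamma$-TD supervisor with $B=1$.*

*Proof.* As $\vartheta$ varies, the argument of $1-\gamma e^{-\mathrm i\vartheta}$ covers $[-\arcsin\gamma,\arcsin\gamma]$. So we can write $\lambda_l=a_l(1-\gamma e^{-\mathrm i\vartheta_l})$ with $a_l\ge0$.

Let the chain live on $J$ unit circles, with the uniform distribution, and let it rotate circle $l$ by $\vartheta_l$. Give a point $x$ of circle $l$ the feature $\sqrt{2Ja_l}\,x$ in the $l$th block of $\mathbb R^{2J}\cong\mathbb C^J$. The matrix $M$ of Lemma 1 then acts on block $l$ as multiplication by $\lambda_l$.

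Take zero rewards, $w^*=0$, $\psi^*=0$, $w(0)=(\sqrt{p_l})_l$ and $\Phi(s)w=\mathrm{Re}\sum_l\sqrt{p_l}\,\chi_l(s)w_l$. Both $w(0)$ and $\Phi(s)$ have norm at most one. ∎

**Lemma 5.** *Let $b$ be a real rational function with $|b(y)|\le1$ and $|b'(y)|\le|y|^{-2}$ for $\mathrm{Re}\,y\ge0$. Put*
$$\Gamma(z)=\frac{y^2\,b(y)}{8(1+y)^4},\qquad y=z^\rho.$$
*If $z_i=z_0+i\delta$ with $z_0\ge0$ and $\delta>0$, then $(\Gamma(z_i))_{i=1}^N$ has the form (8), with constant $\chi_l$ and $\sum_lp_l\le1/2$.*

*Proof.* Let $H(x)=8\Gamma(xe^{\mathrm i\beta})$ for $x>0$, and $H(x)=0$ for $x\le0$. On the right half-plane, $|y/(1+y)^2|\le\min\{|y|,1/|y|\}$. Also
$$xH'(x)=\frac{\rho\,y^2}{(1+y)^4}\Big(2\,\frac{1-y}{1+y}\,b(y)+y\,b'(y)\Big).$$
Therefore $|H(x)|\le\min\{x,1/x\}^{2\rho}$ and $|xH'(x)|\le3\rho\min\{x,1/x\}^\rho$. In particular $H$ is continuous, $\|H\|_2^2\le1/\rho$, and $\|H'\|_2^2\le14\rho$.

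Put $\hat H(v)=\int H(x)e^{\mathrm ixv}dx$. Cauchy–Schwarz and Plancherel give
$$\int_0^\infty|\hat H|\le\Big(\int_0^\infty\frac{dv}{\rho+v^2/\rho}\Big)^{1/2}\Big(2\pi\big(\rho\|H\|_2^2+\|H'\|_2^2/\rho\big)\Big)^{1/2}\le\sqrt{15}\,\pi<4\pi.$$

For real $z>0$, apply Cauchy's formula to $8\Gamma$ on $\partial\Sigma$. This is valid because $|8\Gamma(\zeta)|\le\min\{|\zeta|,1/|\zeta|\}^{2\rho}$ on $\overline\Sigma$. Let $\lambda_*=\mathrm ie^{-\mathrm i\beta}$, whose argument is $\arcsin\gamma$. By Fubini's theorem, the upper ray contributes
$$\frac1{2\pi}\int_0^\infty\frac{H(x)\,dx}{\lambda_*z-\mathrm ix}=\frac1{2\pi}\int_0^\infty e^{-\lambda_*zv}\hat H(v)\,dv.$$
The lower ray contributes the complex conjugate. Hence
$$\Gamma(z_i)=\frac1{8\pi}\int_0^\infty\mathrm{Re}\big(\hat H(v)\,e^{-\lambda_*z_0v}\,e^{-\lambda_*\delta v\,i}\big)\,dv.$$
This is a mixture, of total mass at most $1/2$, of the sequences allowed in (8). The mean of a probability measure on a bounded subset of $\mathbb R^N$ lies in the convex hull of that subset. So a finite mixture gives the same $N$ values. ∎

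**Reduction to testing.** Take $\mathcal K=[-1,1]$ and $\pi_\theta\equiv\theta$. Let every $d_\theta$ be uniform on $S=10(mN)^2$ states. Then $\mathrm{Regret}_N=\sum_i(\theta_i-\bar\psi_N)^2$, where $\bar\psi_N$ is the mean of $\psi_N$ over the states.

Put $\Delta=1/400$. In each case below we construct a random supervisor, depending on a uniform sign $\omega$, and an integer $t<N$ with two properties:

- **(a)** On an event $\mathcal G$ of probability at least $9/10$, it is a $\gamma$-TD supervisor with $B=1$ and $\omega\bar\psi_N\ge\Delta/2$.
- **(b)** The laws of the first $t$ rounds under the two signs are within total variation distance $1/5$.

For $i\le t+1$, (b) gives $\Pr(\omega\theta_i\le0)\ge2/5$. Thus
$$\mathbb E[\mathrm{Regret}_N\mathbf 1_{\mathcal G}]\ge\tfrac3{10}(t+1)\Delta^2/4.$$
Some fixed admissible supervisor therefore forces expected regret $\Omega(t+1)$.

Each case has $z_N=1$ and $b(1)\ge1/3$, so that $\Gamma(z_N)=b(1)/128\ge\Delta$.

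**Case 1: the limit set by time.** Let $t=\lfloor N^{1/(1+\kappa)}/2\rfloor$, $z_i=i/N$, $y_i=z_i^\rho$, and
$$b(y)=\prod_{i=1}^t\frac{y-y_i}{y+y_i}.$$
We have $\sum_{i\le t}y_i\le t^{1+\rho}N^{-\rho}\le1/4$. On the right half-plane, $|b|\le1$ and $|b'(y)|\le2\sum_{i\le t} y_i/|y|^2\le|y|^{-2}$. Moreover $b(1)\ge1-2\sum_{i\le t} y_i\ge1/2$.

By Lemmas 4 and 5, the supervisors $\psi_i\equiv\omega\Gamma(z_i)$ are admissible. They vanish for $i\le t$, so the regret is $\Omega(N^{1/(1+\kappa)})$.

**A signal that starts exponentially small.** For the other cases, take an integer $k\ge1$ and set
$$b(y)=\Big(\frac{ky}{ky+1}\Big)^k,\qquad t=\Big\lfloor\frac{N}{5(3k)^\kappa}\Big\rfloor,\qquad z_i=\frac{i+3t}{N+3t}.$$
On the right half-plane, $|b|\le1$ and $|b'(y)|\le k^2/|ky+1|^2\le|y|^{-2}$. Also $b(1)\ge1/e$.

If $|y|\le1/(3k)$, then $|ky/(ky+1)|\le1/2$. Consequently the formula for $\Gamma$ is holomorphic and satisfies
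$$|\Gamma(z)|\le2^{-k}\qquad\text{whenever }\mathrm{Re}\,z>0\text{ and }|z|\le5t/N.\tag{9}$$
If $t=0$, the supervisors $\omega\Gamma(z_i)$ already satisfy (a) and (b), so assume $t\ge1$.

**Case 2: the limit set by noise.** Suppose $\sigma>0$ and take $\psi_i\equiv\omega\Gamma(z_i)$. By (9), the Kullback–Leibler (KL) divergence between the two laws of the first $t$ rounds is at most $2mN4^{-k}/\sigma^2$.

Choose $k=\lceil C_1\log(mN/\sigma)\rceil$ with $C_1$ a large universal constant. The divergence is then at most $1/50$, and Pinsker's inequality gives (b). The regret is $\Omega\big(N(\log(mN/\sigma))^{-\kappa}\big)$.

**Case 3: the limit set by repetition.** We may assume exact labels, since the learner can add noise itself. We hide the signal behind a small fixed perturbation at each state. With $x_i=2^{-i/t}$, let
$$\psi_i(s)=\omega\Gamma(z_i)+\sum_{j=0}^{r-1}\xi_{s,j}\,x_i^j.$$
The $\xi_{s,j}$ are independent $\mathcal N(0,\eta^2)$ variables, drawn once, with $\eta^2=\Delta^2/(40Sr^3)$.

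Let $\mathcal G$ be the event that all $|\xi_{s,j}|\le\Delta/(2r)$. Chebyshev's inequality and a union bound give $\Pr(\mathcal G)\ge9/10$. On $\mathcal G$, the perturbation is at most $\Delta/2$ in absolute value. It has the form (8) with $\lambda_j=j\log2/t$, $p_j=1/(2r)$ and $\chi_j(s)=2r\xi_{s,j}$. Lemmas 4 and 5 give (a).

To prove (b), define
$$P(x)=\Gamma\Big(\frac{3t-t\log_2x}{N+3t}\Big),$$
so that $P(x_i)=\Gamma(z_i)$. On the disc $|x-1|\le3/4$ we have $|\log_2x|\le2$. By (9), $P$ is holomorphic there and $|P|\le2^{-k}$. Cauchy's estimates give $|P^{(j)}|/j!\le4^j2^{-k}$ on $[1/2,1]$.

Fix any set of at most $r$ rounds in $\{1,\dots,t\}$, and interpolate $P$ at the corresponding points $x_i\in[1/2,1]$. In Newton's formula, the $j$th divided difference is at most $4^j2^{-k}$ in absolute value. The coefficients of the $j$th basis polynomial have absolute sum at most $2^j$. The interpolant therefore has a coefficient vector $v\in\mathbb R^r$ with $\|v\|\le8^r2^{-k}$.

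At these rounds, the labels of $s$ are a fixed linear function of $\xi_s+\omega v$. By data processing, the KL divergence between their two joint laws is at most
$$2\|v\|^2/\eta^2\le K:=2\cdot64^r4^{-k}/\eta^2.\tag{10}$$

It remains to allow adaptively chosen rounds. The state draws do not depend on the learner or the supervisor, and they are all distinct with probability at least $1-(mN)^2/(2S)=19/20$. Condition on distinct draws and on the learner's random seed. Each state is then labeled at most $r$ times, in distinct rounds.

The vectors $\xi_s$ are independent, and each query is determined by earlier observations. So the conditional law of the next label is the Gaussian law given the earlier labels of that same state, computed as if its query rounds had been fixed in advance.

This law has the same variance under both signs. The variance is positive because the Vandermonde rows $(x_i^j)_{j<r}$ are linearly independent. The difference between the two conditional means depends only on the query rounds. Hence the conditional divergence does not depend on the observed values, and it is one term in the chain-rule expansion of the divergence bounded in (10). It is at most $K$.

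Summing over labels bounds the total divergence by
$$mNK=O\big((mN)^3r^3\,64^r\,4^{-k}\big).$$
For $k=\lceil C_2(\log(mN)+r)\rceil$, with $C_2$ a large universal constant, this is at most $1/50$. The total variation distance is then at most $1/10+1/20$, which proves (b). The regret is $\Omega\big(N(\log(mN)+r)^{-\kappa}\big)$.

Since $\kappa\le1$, all the implied constants are universal. The largest of the three lower bounds is $\Omega(N\Lambda^{-\kappa})$. ∎

### 7.3. Proof of Theorem 3

For the upper bound, run FET with $\min\{\Lambda,\log(1/\varepsilon)\}$ in place of $\Lambda$. In Section 7.1, keep $f$, $f^o$, $\nu_i$ and $\zeta_k$ defined through the ideal supervisor $\psi$.

By (5), the perturbed labels change $\hat g_k$ by at most $2G\varepsilon e^{4L}$. The perturbed target changes the loss gradient by at most $2G\varepsilon$. Both bounds hold on every sample path. Since $20L\le\log(1/\varepsilon)$, their sum is at most $4Ge^{-16L}$, and absorbing it into $e_k$ preserves (6) and (7). Losses are now at most $(3B+1)^2$. The rest of the proof is unchanged.

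For the lower bound, Theorem 2 still applies. In addition, take the signal in (9) with $k=\lceil\log_2(1/\varepsilon)\rceil$, and let $\psi_i\equiv\omega\Gamma(z_i)$. Put $\tilde\psi_i=0$ for $i\le t$ and $\tilde\psi_i=\psi_i$ afterwards. By (9), this changes each label by at most $\varepsilon$. The first $t$ rounds reveal nothing about $\omega$, so the reduction to testing gives regret $\Omega\big(N(\log(1/\varepsilon))^{-\kappa}\big)$. ∎
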